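# ONE POSTERIOR FOR EVERY RESOLUTION OF A SCALAR RESPONSE: EXACT ADAPTIVE RATES FOR CONDITIONAL DISTRIBUTIONS AND A FAILURE OF COMMON-SCALE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

We ask whether one posterior can be optimal both for a conditional distribution and for its coarse features, such as the conditional mean. The response is a bounded scalar, continuous or discrete. Its latent conditional density is anisotropic Hölder and, apart from a polynomial factor at the endpoints, bounded away from zero. We first consider normal mixtures with covariate dependent weights and a common response scale, under uniform covariates. If the response is continuous or has polynomially many support points, their worst-case error for the conditional mean exceeds the regression rate by a power of the sample size. We then construct a prior whose posterior attains the minimax rate for every grouping of the response into $K$ intervals, simultaneously in $K$. The prior depends on neither the sample size nor the smoothness. No log factor is lost when at least one covariate is continuous.

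*Keywords and phrases:* Bayesian nonparametrics, conditional density, conditional quantiles, plug-in property, posterior contraction, mixtures of experts, tail-free priors.

## 1. Introduction.

A Bayesian who cares only about a regression function or a conditional quantile still needs a likelihood, and hence a model for the whole conditional distribution. Norets and Pelenis (2022b) give this as a main reason for studying nonparametric priors on conditional discrete-continuous distributions. Their contraction rate, however, is in total variation. Means and quantiles are easier objects. With one covariate and two derivatives, the conditional density can be estimated at rate $n^{-1/3}$ and the conditional mean at rate $n^{-2/5}$. Does a flexible likelihood force the slower rate on the features that motivated it?

For the model in their main theorem, we show that it does. Suppose the covariates are uniform and the response is continuous or has at least $(\log n)^3$ support points. Then the worst-case posterior error for the conditional mean is, up to a log factor, as large as the minimax error for the entire distribution (Theorem 3.3). The posterior misses a regression signal far above the noise level, and credible intervals for the corresponding covariance have coverage tending to zero. This happens at distributions where the posterior does well in total variation. The cause is the scale shared by the mixture components. A faint ripple in the response density makes every component narrow, and narrow components must then learn the regression signal separately in each thin slice of the response range.

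We also show that the loss can be avoided entirely. Norets and Pelenis (2022a,b) identified the minimax rate for a response with $K$ support points. For a bounded scalar response and the Hölder classes of Section 2, we construct a single prior whose posterior attains that rate for every grouping of the response into $K$ intervals, for all $K$ at once (Theorem 3.1). The case $K=2$ covers the conditional distribution function, the mean and, for a continuous response, the interior quantiles. The case $K=\infty$ is total variation. If at least one covariate is continuous, there is no log factor for any vector of positive smoothness coefficients. Otherwise the loss is at most $(\log n)^{3/2}$. The covariates may have any distribution and may include lagged responses.

Contraction rates for conditional densities were obtained, up to log factors, by Shen and Ghosal (2016) and Norets and Pati (2017); see Bariletto et al. (2026) for softmax gates. The closest recent work is Norets and Petterson (2026). They remove the log factor with a prior that depends on $n$, for smoothness above a dimension dependent threshold and known relative smoothness across coordinates. Their bounds for distribution functions, moments and quantiles inherit the density rate.

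Simultaneous optimality for a curve and its functionals is the plug-in property of Bickel and Ritov (2003). Ritov et al. (2014) discuss the difficulties it creates for Bayesian procedures. Without covariates, posteriors that behave well in several losses appear in Hoffmann, Rousseau, and Schmidt-Hieber (2015) and Castillo (2017). Arbel, Gayraud, and Rousseau (2013) show that a globally adaptive sieve prior can be suboptimal at a point.

Our prior uses known ingredients. It splits the response range recursively, with independent levels, as do tail-free priors (Ferguson (1974)) and their covariate dependent versions (Jara and Hanson (2011)). Each level receives a prior on finite nets, as in Ghosal, Ghosh, and van der Vaart (2000), coded across scales in the manner of Birman and Solomjak (1967). The exact rates come from smoothing across the intervals within each level, and from showing that the errors of the levels decay geometrically on both sides of a critical level.

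Section 2 sets up the problem and Section 3 states the results. Section 4 gives applications and Section 5 specifies the priors. The main proofs are in Section 6, with supporting arguments in the Appendix.

## 2. Data Generating Process.

The covariate space is $\mathcal X=\prod_{i=1}^d\mathcal X_i$, $d\ge1$. Each $\mathcal X_i$ is either $[0,1]$, in which case $N_i=\infty$, or a known set of $N_i$ points in $[0,1]$.

The response is $Y=y(U)$, where $U\in[0,1]$ is latent and $y:[0,1]\to[0,1]$ is a known nondecreasing map. We call the level sets of $y$ *cells* and denote their number by $N_0\in\{2,\dots,\infty\}$. The leading cases are the *continuous response*, $y(u)=u$, and the *grid response*, $y(u)=(k-1/2)/N_0$ on the $k$th of $N_0$ equal intervals. Censoring is also allowed. The map $y$ and the sets $\mathcal X_i$ may change with $n$.

Let $f(u|x)$ be the density of $U$ given the observed covariates, and let $p(\cdot|x)$ be the implied law of $Y$. If $A$ is a union of cells, we also write $p(A|x)=\int_Af(u|x)\,du$.

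The pair $(X_t,Y_t)$, $t=1,\dots,n$, is adapted to a filtration $(\mathcal G_t)$. Given $\mathcal G_{t-1}$ and $X_t$, the response $Y_t$ has law $p(\cdot|X_t)$. Put

$$G_n=\frac1n\sum_{t=1}^n\operatorname{Law}(X_t\mid\mathcal G_{t-1}).$$

For a random sample with its natural filtration, $G_n$ is the covariate distribution. For an autoregression it is the empirical distribution of the covariates, as in Sart (2014). All posteriors use the likelihood $\prod_tq(Y_t|X_t)$.

The Hölder norm of order $\beta$ of a univariate function is the maximum of the sup norms of its derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constant of its $k$th derivative.

**Definition 2.1.** *For $\beta=(\beta_0,\dots,\beta_d)\in(0,\infty)^{d+1}$ and $L\ge2$, the class $\mathcal F(\beta,L)$ consists of the conditional densities*

$$f(u|x)=u^s(1-u)^{s'}v(u,x),\qquad (u,x)\in[0,1]^{1+d},$$

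*where $s,s'\in[0,L]$ are integers and $v\ge1/L$. With the other coordinates fixed, $v$ has Hölder norm at most $L$, of order $\beta_0$ in $u$ and of order $\beta_i$ in $x_i$.*

The error at resolution $K\in\{2,\dots,\infty\}$ is measured by

$$\rho_K(x)=\sup_{\mathcal A}\sum_{A\in\mathcal A}|p(A|x)-q(A|x)|,\qquad d_K^2(p,q)=\int\rho_K^2\,dG_n .$$

The supremum is over finite partitions of the range of $Y$ into at most $K$ intervals (compare Devroye and Lugosi (2001)). Thus $\rho_2$ is twice the Kolmogorov distance and $\rho_\infty$ is the $L_1$ distance.

For $K\ge1$ and $0<\delta\le1$, let

$$V(\delta)=\prod_{i=1}^d\min\{N_i,\delta^{-1/\beta_i}\},\qquad D(K,\delta)=\min\{K,\delta^{-1/\beta_0}\}\,V(\delta),$$

and define $\epsilon_n(K)$ as the solution of

$$n\epsilon^2=D(K,\epsilon).\tag{2.1}$$

This is the rate $\min_J(N_J/n)^{\beta_{J^c}/(2\beta_{J^c}+1)}$ of Norets and Pelenis, with $K$ in place of $N_0$. In that formula $J\subset\{0,\dots,d\}$, $N_J=\prod_{i\in J}N_i$ and $1/\beta_{J^c}=\sum_{i\notin J}1/\beta_i$. We always have $n^{-1/2}\le\epsilon_n(K)\le n^{-c}$ for some $c=c(\beta)>0$. If all covariates are continuous and $\omega=\sum_{i=1}^d1/\beta_i$, then

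$$\epsilon_n(K)=\min\big\{(K/n)^{1/(2+\omega)},\ n^{-1/(2+\omega+1/\beta_0)}\big\}.\tag{2.2}$$

In particular, $\epsilon_n(2)$ is the usual nonparametric regression rate.

## 3. Models and Main Results on Posterior Concentration.

### 3.1. A prior with independent levels.

We ignore endpoints of intervals throughout. Start from $\mathcal T_0=\{[0,1]\}$ and divide each $I\in\mathcal T_l$ into at most three *children*. If the midpoint of $I$ lies in a cell of positive length, the children are that cell and the nonempty parts of $I$ on either side of it. Otherwise they are the two halves of $I$.

A child consisting of one cell is a *leaf*, and the other children form $\mathcal T_{l+1}$. Hence $\mathcal T_l$ contains at most $2^l$ intervals. Each is a union of cells and has length at most $2^{-l}$.

A *split rule* at level $l$ gives probabilities $g(J|I,x)$ to the children $J$ of each $I\in\mathcal T_l$. The true rule is $g_l^\circ=p(J|x)/p(I|x)$, and the *neutral* rule is $|J|/|I|$. A sequence of rules, all but finitely many of them neutral, defines a latent density that is constant on the leaves. It therefore defines a conditional law $q$ of $Y$.

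The prior $\Pi$ draws the rules $g_l$ independently from the countably supported distributions $\pi_l$ of Section 5.1. It depends only on $\mathcal X$ and the cells.

**Theorem 3.1.** *Suppose that at least one covariate is continuous. For every $\beta$ and $L$ there is a constant $C=C(\beta,L,d)$ such that, for all $n\ge2$, all $f\in\mathcal F(\beta,L)$ and every process described in Section 2,*

$$E\int\sup_{2\le K\le\infty}\frac{d_K^2(p,q)}{\epsilon_n(K\wedge N_0)^2}\;\Pi(dq\mid\text{data})\le C.$$

*If all covariates are discrete, the same holds with $C(\log n)^3$ on the right.*

These rates cannot be improved, even by an estimator that is built for a single $K$ and sees the ungrouped data.

**Proposition 3.2.** *Let the data be a random sample with a continuous or grid response. Let the covariates be independent, each uniform on $[0,1]$ or on $\{(k-1/2)/N_i:1\le k\le N_i\}$. There is $c=c(\beta,d)>0$ such that, for $2\le K\le N_0$,*

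$$\inf_{\hat q}\sup_{f\in\mathcal F(\beta,L)}E\,d_K(p,\hat q)\ge c\,\epsilon_n(K).$$

### 3.2. The normal mixture.

With continuous covariates, the model in Theorem 3.1 of Norets and Pelenis (2022b) has latent density

$$q_\theta(u|x)=\frac{\sum_{j=1}^m\alpha_j\kappa_j(x)\,\phi_\sigma(u-\mu_j)}{\sum_{j=1}^m\alpha_j\kappa_j(x)},\qquad \kappa_j(x)=\exp\Big\{-\sum_{i=1}^d\frac{(x_i-\nu_{ji})^2}{2\sigma_i^2}\Big\},\tag{3.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The map $y$ is extended to $\mathbb R$ as the identity for a continuous response. For a grid response, the two outer cells are made infinite. Let $\Pi_{\rm mix}$ be any prior satisfying their conditions, which we recall in Section 5.2.

**Theorem 3.3.** *Let the data be a random sample with $X$ uniform on $[0,1]^d$. Let the response be continuous, or a grid response with $N_0\ge(\log n)^3$. Fix $\beta$ and put $a_n=\epsilon_n(N_0)(\log n)^{-6}$. There are constants $L,c,C>0$, densities $f_n\in\mathcal F(\beta,L)$ with implied laws $p_n$, and functions $b_n$ with $|b_n|\le1$ and $\int b_n=0$, for which the covariance*

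$$\Gamma(q)=\int b_n(x)\,E_q(Y|x)\,dx$$

*has the following properties. For large $n$, $\Gamma(p_n)\ge ca_n$, whereas with probability tending to one under $p_n$,*

$$\int|\Gamma(q_\theta)|\;\Pi_{\rm mix}(d\theta\mid\text{data})\le\frac{Ca_n}{\log n}.$$

*At the same $p_n$, the posterior contracts in integrated Hellinger distance at the rate $a_n\log n=o(\epsilon_n(N_0))$.*

Since $|b_n|\le1$, the posterior mean of the regression function is at $L_1$ distance at least $ca_n/2$ from the truth, with probability tending to one. So are all draws outside a set of posterior probability $O(1/\log n)$. By (2.2), $a_n$ exceeds the regression rate by a power of $n$ when the response is continuous or $N_0$ grows like a power of $n$.

The sample average of $Y_tb_n(X_t)$ estimates $\Gamma(p_n)$ with standard error at most $n^{-1/2}=o(a_n)$. In contrast, by Markov's inequality, equal-tailed credible intervals for $\Gamma$ of any fixed level have coverage tending to zero along $p_n$.

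## 4. Applications.

Below, $\mathbf E$ denotes expectation over the data and a posterior draw.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, with at least one continuous covariate, $\mathbf E\int e(x)^2\,dG_n\le C\epsilon_n(2)^2$ when $e(x)$ is the error in the conditional mean or the largest error in the conditional distribution function. For a continuous response, the same holds for the largest error in the conditional quantiles of orders $\tau\in[\tau_0,1-\tau_0]$, with $C$ depending also on $\tau_0>0$.*

*Proof.* The first two errors are at most $\rho_2(x)/2$. The true quantile function is Lipschitz on $[\tau_0/2,1-\tau_0/2]$, uniformly over the class. The quantile error is therefore at most $C\rho_2(x)$ when $\rho_2(x)\le\tau_0$, and it is always at most one. □

The construction also removes the log factor from the total variation rate for a vector response.

**Corollary 4.2.** *Consider a random sample with at least one continuous covariate and a response of dimension $d_y$, each coordinate continuous or on a grid. Suppose the latent conditional density on $[0,1]^{d_y+d}$ is at least $1/L$ and has Hölder norm at most $L$, of order $\beta_i$, in each coordinate $i$. Give the laws of $Y_j$ given $(X,Y_1,\dots,Y_{j-1})$ independent priors as in Section 3.1. Then the $L_1$ error, averaged over $X$, has $\mathbf E$-expectation at most $C\epsilon$, where $n\epsilon^2=\prod_i\min\{N_i,\epsilon^{-1/\beta_i}\}$ and the product runs over all $d_y+d$ coordinates.*

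*Proof.* When a grid coordinate with $N$ values serves as a covariate, code its $k$th cell as $z=(k-1)/(N-1)$. The average of a function $\varphi$ over that cell is $\int_0^1\varphi((1-1/N)z+t/N)\,dt$, which is as smooth in $z\in[0,1]$ as $\varphi$ is. Each successive conditional density is thus a ratio of Hölder functions bounded away from zero.

The posterior factorizes over $j$, and Theorem 3.1 applies to each factor with a rate at most $\epsilon$. The joint $L_1$ error is at most the sum of the conditional errors, each averaged under the true law of its conditioning variables. □

## 5. Technical Assumptions.

### 5.1. The distributions $\pi_l$.

An index $\lambda=(T,k_0,\dots,k_d,r,B,s,s')$ consists of positive integers, except that $s$ and $s'$ may be zero. Write $|\lambda|$ for their sum.

For each stage $j=0,\dots,T$, put $k_{ij}=\lceil jk_i/T\rceil$. A *piece* at stage $j$ is the product of the following two sets:

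- a response interval, which is a member of $\mathcal T_{k_{0j}}$ if $k_{0j}\le l$, and a child of a member of $\mathcal T_l$ otherwise;
- a dyadic box with sides $2^{-k_{ij}}$, $i=1,\dots,d$, that meets $\mathcal X$.

Every piece lies in a piece of the preceding stage.

On each piece of stage $j$, rescaled to the unit cube, let $P_j$ be a polynomial of degree at most $r$ in each variable, with integer coefficients in $[-B,B]$. Let $M_\lambda$ be the number of possible arrays $(P_0,\dots,P_T)$. With $P=\sum_j2^{-j}P_j$ and $w(u)=u^s(1-u)^{s'}$, an array defines the rule

$$g(J|I,x)\ \propto\ \max\Big\{\int_Jw(u)P(u,x)\,du,\ \frac1B\int_Jw(u)\,du\Big\}.\tag{5.1}$$

Under $\pi_l$ the rule is neutral with probability $1-4^{-l-1}$. Otherwise $\lambda$ is drawn with probability proportional to $4^{-|\lambda|}/M_\lambda$, and the array is drawn uniformly. We treat different pairs of an index and an array as different atoms.

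The normalizing sum $\sum_\lambda4^{-|\lambda|}/M_\lambda$ lies between two positive constants that depend only on $d$. For the lower bound, keep only the smallest index. Hence

$$S_l:=\sum_g\sqrt{\pi_l(g)}\le1+C2^{-l},\qquad \log\frac1{\pi_l(g)}\le C\big(l+|\lambda|+\log M_\lambda\big),\tag{5.2}$$

where the second bound concerns atoms with index $\lambda$.

On any interval, a nonnegative polynomial of degree $k$ is at most $(k+1)^2$ times its average. The ratio of (5.1) to the neutral rule is therefore bounded by a polynomial in $|\lambda|$. Relative to the neutral rules, the likelihood is a product of one factor per level, and for fixed $n$ the $l$th factor has $\pi_l$-mean $1+O(4^{-l})$. So the posterior exists and is the product of the posteriors for the separate levels.

### 5.2. Assumptions on the mixture prior.

The following are conditions (6.1)–(6.6) of Norets and Pelenis (2022b). The positive constants $c,C$ may differ between occurrences.

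1. $\Pi_{\rm mix}(m)\propto\exp\{-cm(\log m)^{\tau_1}\}$ for $m\ge2$, where $\tau_1\ge0$. Given $m$, the weights are Dirichlet$(a_0/m,\dots,a_0/m)$ with $a_0>0$.
2. Each $\mu_j$ and $\nu_{ji}$ has density at least $c\exp(-C|t|^C)$. For large $t$, it exceeds $t$ in absolute value with probability at most $\exp(-ct^c)$.
3. Each $\xi\in\{\sigma^{-2},\sigma_1^{-2},\dots,\sigma_d^{-2}\}$ satisfies $\Pi_{\rm mix}(\xi\ge t)\le C\exp(-ct^c)$ for large $t$ and $\Pi_{\rm mix}(\xi<t)\le Ct^c$ for small $t$. Also, for $t>0$ and $0<\eta<1$,
$$\Pi_{\rm mix}\{t<\xi<t(1+\eta)\}\ge c\,t^C\eta^C\exp(-C\sqrt t).$$

The locations and scales are independent of one another and of $(m,\alpha)$.

## 6. Proofs and Intermediate Results for Posterior Contraction Rates.

### 6.1. Proof of Theorem 3.1.

Constants here depend only on $(\beta,L,d)$. We may assume that $n$ is large, because $d_K\le2$ and $\epsilon_n\ge n^{-1/2}$. For a rule $g$ at level $l$, define

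$$h_l^2(x)=\sum_{I\in\mathcal T_l}p(I|x)\sum_J\big(\sqrt g-\sqrt{g_l^\circ}\big)^2,\qquad H_l^2=\int h_l^2\,dG_n,$$

$$\chi_l^2(g)=\sup_{x\in\mathcal X}\sum_{I\in\mathcal T_l}p(I|x)\sum_J\frac{(g-g_l^\circ)^2}{g}.$$

The first lemma shows that a coarse grouping is only weakly affected by deep levels.

**Lemma 6.1.** *For every $q$ drawn from $\Pi$ and every $K$,*

$$d_K(p,q)\le2\sum_{l\ge0}\min\{1,LK2^{-l}\}^{1/2}H_l .$$

*Proof.* Fix $x$ and a partition $\mathcal A$, viewed as a partition of $[0,1]$ into intervals that are unions of cells. Let $q^{(l)}$ use the true rules at levels below $l$ and the rules of $q$ from level $l$ on. Then $q^{(0)}=q$.

The laws $q^{(l)}$ and $p$ give equal mass to each member of $\mathcal T_l$ and to each leaf created earlier. Since $f\le L$, we have $|q^{(l)}(A)-p(A)|\le2L2^{-l}\to0$ for $A\in\mathcal A$.

The difference $q^{(l+1)}-q^{(l)}$ is a sum of signed measures, one supported on each $I\in\mathcal T_l$. Each has total mass zero and total variation

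$$p(I|x)\sum_J|g_l-g_l^\circ|\le2p(I|x)\Big\{\sum_J\big(\sqrt{g_l}-\sqrt{g_l^\circ}\big)^2\Big\}^{1/2}.$$

An interval $I$ contained in one member of $\mathcal A$ contributes nothing. At most $K-1$ intervals remain, and their total mass is at most $\min\{1,LK2^{-l}\}$. By the Cauchy–Schwarz inequality, level $l$ contributes at most $2\min\{1,LK2^{-l}\}^{1/2}h_l(x)$. Sum over $l$, take the supremum over $\mathcal A$, and apply Minkowski's inequality in $L_2(G_n)$. □

The next lemma is a version of the square-root argument of Barron and Cover (1991) and Walker (2004).

**Lemma 6.2.** *For every atom $g^*$ of $\pi_l$,*

$$\mathbf E\exp(nH_l^2/4)\le S_l^{1/2}\exp\Big[\tfrac14\Big\{n\chi_l^2(g^*)+\log\frac1{\pi_l(g^*)}\Big\}\Big].$$

*Proof.* Let $R_t(g)=g(J|I,X_t)/g_l^\circ(J|I,X_t)$ if observation $t$ falls in the child $J$ of some $I\in\mathcal T_l$, and let $R_t(g)=1$ otherwise. Put $R(g)=\prod_tR_t(g)$. Given $\mathcal G_{t-1}$ and $X_t$, the mean of $R_t^{1/2}$ is $1-h_l^2(X_t)/2$, and the mean of $1/R_t$ is at most $1+\chi_l^2(g)$. Successive conditioning gives

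$$E\big[R(g)^{1/2}e^{nH_l^2(g)/2}\big]\le1,\qquad E\big[1/R(g^*)\big]\le e^{n\chi_l^2(g^*)}.$$

Put $\bar R=\sum_g\pi_l(g)R(g)$ and $W=\sum_g\{\pi_l(g)R(g)\}^{1/2}e^{nH_l^2(g)/2}$. Each posterior weight $\pi_l(g)R(g)/\bar R$ is at most its own square root. The posterior mean of $e^{nH_l^2/2}$ is therefore at most $\bar R^{-1/2}W$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbf Ee^{nH_l^2/4}\le E\big[\bar R^{-1/4}W^{1/2}\big]\le(E\bar R^{-1})^{1/4}(EW)^{1/2}.$$

Finally, $EW\le S_l$ and $\bar R\ge\pi_l(g^*)R(g^*)$. □

Suppose first that covariate 1 is continuous. Let $\gamma=\min\{\beta_0,1\}$, $l_n=\lceil\gamma^{-1}\log_2n\rceil$, and

$$e_l^2=\inf_{0<\delta\le1}\Big[\delta^2\min\{1,2^{-l}\delta^{-1/\beta_0}\}^{2\gamma}+\frac{D(2^l,\delta)}n\Big].\tag{6.1}$$

For $l>l_n$, apply Lemma 6.2 with the neutral rule. Jensen's inequality, (5.2) and Lemma 8.1 in the Appendix give $\mathbf EH_l^2\le C2^{-\gamma l}$. Hence $\sum_{l>l_n}(\mathbf EH_l^2)^{1/2}\le Cn^{-1/2}$.

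For $l\le l_n$, Lemmas 6.2 and 8.1 give $\mathbf E\exp\{n(H_l^2-Ce_l^2)/4\}\le n^C$. Summing over $l$ and using Jensen's inequality, we get $\mathbf E\max_{l\le l_n}(H_l^2-Ce_l^2)_+\le C(\log n)/n$. Lemma 6.1 now yields

$$d_K(p,q)\le C\sum_{l\le l_n}\min\{1,K2^{-l}\}^{1/2}e_l+\zeta,\qquad \mathbf E\zeta^2\le\frac{C(\log n)^3}n,\tag{6.2}$$

where $\zeta$ does not depend on $K$. This remainder is negligible, because $\epsilon_n(K)\ge n^{-1/(2+1/\beta_1)}$.

It remains to bound the deterministic sum. Write $\epsilon=\epsilon_n(K)$ and $\bar K=\min\{K,\epsilon^{-1/\beta_0}\}$, so that $n\epsilon^2=\bar KV(\epsilon)$. In (6.1), take

$$\delta=\epsilon2^{\eta z},\qquad z=l-\log_2\bar K .$$

Here $\eta=\eta(\beta)>0$ is so small that $\eta\le\gamma/4$, $\eta\sum_{i\ge1}1/\beta_i\le1/2$, and $\epsilon2^{\eta l_n}\le1$. Then $V(\delta)\le2^{-z/2}V(\epsilon)$ for $z\le0$. The continuous covariate gives $V(\delta)\le2^{-\eta z/\beta_1}V(\epsilon)$ for $z>0$. Therefore

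$$\frac{\min\{1,K2^{-l}\}\,e_l^2}{\epsilon^2}\le\begin{cases}4^{\eta z}+2^{z/2},&z\le0,\\ 2^{-z}4^{\eta z}+2^{-\eta z/\beta_1},&z>0,\ \bar K=K,\\ 4^{(\eta-\gamma)z}+2^{-\eta z/\beta_1},&z>0,\ \bar K=\epsilon^{-1/\beta_0}.\end{cases}$$

The first two lines use $D(2^l,\delta)\le2^lV(\delta)$. The third uses $\delta^{-1/\beta_0}\le\bar K$ in both terms of (6.1). All three decay geometrically in $|z|$, so the sum in (6.2) is at most $C\epsilon_n(K)$. Since $d_K=d_{K\wedge N_0}$, the first claim follows.

If all covariates are discrete, Lemma 8.1 gives (6.2) with $D$ multiplied by $\log(e/\delta)$ in (6.1). The choice $\delta=\epsilon_n(2^l)$ gives $e_l^2\le C\epsilon_n(2^l)^2\log n$. By (2.1), $\epsilon_n(K)$ is nondecreasing in $K$ and $\epsilon_n(K)^2/K$ is nonincreasing. Each of the $O(\log n)$ summands in (6.2) is thus at most $C\epsilon_n(K)\sqrt{\log n}$. Together with $\epsilon_n(K)\ge n^{-1/2}$, this proves the second claim. □

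### 6.2. Proof of Theorem 3.3.

Write $\ell=\log n$, $\epsilon=\epsilon_n(N_0)$, $a=\epsilon\ell^{-6}$ and $\bar K=\min\{N_0,\epsilon^{-1/\beta_0}\}$. We take $n$ large, so that $\ell^3\le\bar K\le n$. Constants may now depend on the prior.

For two conditional laws of $Y$, let $h(x)$ be the $L_2$ distance between the square roots of their densities at $x$, and put $h^2=\int h(x)^2dx$. Inner products and norms of functions of $x$ refer to $L_2[0,1]^d$.

*Step 1: the data generating distributions.* Let $\Delta=1/\bar K$ for a continuous response and $\Delta=\lceil N_0/\bar K\rceil/N_0$ for a grid response. In both cases $1/\bar K\le\Delta\le2/\bar K$.

Divide the $i$th covariate axis into $\lfloor\epsilon^{-1/\beta_i}\rfloor$ equal parts, and let $H$ be the number of resulting boxes $Q$. By (2.1),

$$H\ge n^c,\qquad na^2\asymp\frac{H}{\Delta\ell^{12}}.\tag{6.3}$$

Fix a nonzero smooth function $\psi$ supported in the open unit cube, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be its rescaling to $Q$. For signs $\xi=(\xi_Q)$, put $b_\xi=\sum_Q\xi_Q\psi_Q$.

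Let $w$ be the probability density proportional to $u^s(1-u)^s$ on $[0,1]$. Choose the integer $s=s(\beta)$ so that $(\ell/\sqrt H)^s\le n^{-3}$. Define

$$f_0(u)=c_0\,w(u)\{1+\epsilon\sin(\pi u/\Delta)\},\qquad f_\xi(u|x)=f_0(u)+a\,b_\xi(x)\,(u-\tfrac12)\,w(u),$$

where $c_0=1+O(\epsilon)$ is the normalizing constant. Since $\Delta\ge\epsilon^{1/\beta_0}$ and $a\le\epsilon$, every $f_\xi$ belongs to $\mathcal F(\beta,L)$ for a fixed $L$.

Let $p_0$ and $p_\xi$ be the implied laws of $Y$. Taking $b_n=b_\xi$, we have

$$\Gamma(p_\xi)=a\|\psi\|^2\int y(u)(u-\tfrac12)w(u)\,du\ge ca,$$

because the integral equals the variance of $w$ up to $O(1/N_0)$.

Let $\bar m=\lceil na^2\ell\rceil$. For a large constant $C_1$, define

$$\Theta_n=\big\{m\le\bar m,\ \ |\mu_j|,|\nu_{ji}|\le n^{C_1},\ \ n^{-C_1}\le\sigma,\sigma_i\le e^n,\ \ \alpha_j\ge e^{-n^3}\big\},$$

$$\Theta_n^*=\{\theta\in\Theta_n:\ h(q_\theta,p_0)\le C_2a\ell\}.$$

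Neither set depends on $\xi$. Lemma 8.2 shows that, for suitable $C_2$ and with $p_\xi$-probability tending to one uniformly in $\xi$,

$$\Pi_{\rm mix}(\theta\notin\Theta_n^*\mid\text{data})\le e^{-na^2},\qquad \int m\;d\Pi_{\rm mix}(\cdot\mid\text{data})\le2\bar m.\tag{6.4}$$

Since $h(p_\xi,p_0)\le Ca$, this proves the last claim of the theorem. We now find signs for which the regression functions in $\Theta_n^*$ are nearly orthogonal to $b_\xi$.

*Step 2: the ripple forces a small scale.* We claim that

$$\sigma\le C\Delta\sqrt\ell\qquad\text{for all }\theta\in\Theta_n^*.\tag{6.5}$$

Let $\nabla g(u)=\{g(u)-g(u+\Delta)\}/2$ and $r=\lceil\ell\rceil$. Define the seminorm

$$\Psi(g)=\sum_{k:\ 1/4\le k\Delta\le1/2}\Big|\int_{k\Delta}^{(k+1)\Delta}\nabla^rg\Big|.$$

As $r\Delta\to0$, it depends only on the integrals of $g$ over the intervals $[k\Delta,(k+1)\Delta]\subset[1/4,3/4]$. These intervals are unions of cells, and $\Psi(g)$ is at most the sum of the absolute values of those integrals. Thus $\bar q=\int q_\theta(\cdot|x)\,dx$ satisfies $|\Psi(\bar q)-\Psi(f_0)|\le2h(q_\theta,p_0)\le Ca\ell$.

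On this range, $\nabla^r$ annihilates the polynomial $w$. The integrals of $w(u)\sin(\pi u/\Delta)$ over consecutive intervals alternate in sign and have size at least $c\Delta$, and $\nabla$ preserves this property. Hence $\Psi(f_0)\ge c\epsilon$, and so $\Psi(\bar q)\ge1/n$.

On the other hand, $\bar q$ is a location mixture of $\phi_\sigma$. The $r$th Hermite polynomial has second moment $r!$ under the standard normal law. Consequently

$$\Psi(\bar q)\le(\Delta/2)^r\,\|\phi_\sigma^{(r)}\|_1\le\Big(\frac{\Delta\sqrt r}{2\sigma}\Big)^r .$$

Taking $r$th roots proves (6.5).

*Step 3: reduction to odds between slices.* Cut $\mathbb R$ at $\Delta,2\Delta,\dots,(\lfloor1/\Delta\rfloor-1)\Delta$ into slices $A_1,A_2,\dots$. Put $y_k=k\Delta\in[0,1]$ and $p_k=\int_{A_k}f_0$, so that $n^{-C}\le p_k\le C\Delta$.

Fix $\theta\in\Theta_n^*$. Call component $j$ *near* $A_k$ if $\mu_j$ is within $\sigma\ell$ of $A_k$. By (6.5), each component is near at most $\ell^2$ slices. Let $\tilde q_k(x)$ be the part of $q_\theta(A_k|x)$ contributed by the near components. The omitted parts sum to at most $2e^{-\ell^2/2}\le n^{-2}$.

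Put $v_k=(\tilde q_k/p_k)^{1/2}$ and $\eta(x)^2=\sum_kp_k(v_k-1)^2$. Grouping does not increase the Hellinger distance, so

$$\|\eta\|^2\le Ca^2\ell^2.\tag{6.6}$$

Define $R_{kk'}=(v_k-v_{k'})/(v_k+v_{k'})$, with $0/0=0$. The denominator of (3.1), which involves all components, cancels in this ratio. With $z=|v_k-1|+|v_{k'}-1|$, we have $|R_{kk'}|\le\min\{1,z\}$ and $|(v_k+v_{k'})^2-4|\le z(4+z)$. Hence

$$|v_k^2-v_{k'}^2-4R_{kk'}|\le5z^2,\qquad \sum_{k,k'}p_kp_{k'}\|R_{kk'}\|^2\le Ca^2\ell^2.\tag{6.7}$$

Since $\sum_kp_kv_k^2=1+O(n^{-2})$,

$$\begin{aligned}\sum_ky_k\{q_\theta(A_k|x)-p_k\}&=\tfrac12\sum_{k,k'}p_kp_{k'}(y_k-y_{k'})(v_k^2-v_{k'}^2)+O(n^{-2})\\&=2\sum_{k,k'}p_kp_{k'}(y_k-y_{k'})R_{kk'}(x)+O\big(\eta(x)^2+n^{-2}\big).\end{aligned}\tag{6.8}$$

*Step 4: most slices have too few components to follow the signs.* Call a slice *light* if at most $H\ell^{-5}$ components are near it, and *heavy* otherwise. There are at most $\bar m\ell^7/H$ heavy slices. By (6.3), their total $p_0$-mass is at most $C\ell^{-4}$. The Cauchy–Schwarz inequality and (6.7) give

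$$\sum_{k\text{ or }k'\text{ heavy}}p_kp_{k'}\|R_{kk'}\|\le C\ell^{-2}\cdot a\ell=Ca/\ell.\tag{6.9}$$

If both slices are light, then $R_{kk'}$ is one of the constants $0,\pm1$, or it has the form

$$\tanh\Big\{\frac14\log\frac{\sum_j\exp(c_j+e_j^\top x)}{\sum_j\exp(c_j'+e_j'^\top x)}\Big\},$$

with at most $H\ell^{-5}$ terms in each sum. Indeed, the quadratic part of $\log\kappa_j(x)$ is common to all $j$ and cancels. All coefficients are bounded by $n^C$. This follows from the definition of $\Theta_n$, the bound $p_k\ge n^{-C}$, and the fact that a near component gives its slice probability at least $e^{-C\ell^2}$.

Let $\mathcal R$ be the class of all such functions and constants. Rounding the coefficients gives a $1/n$-net of $\mathcal R$ in the sup norm, of log cardinality at most $CH\ell^{-4}$.

For any $R$ we have $\sum_Q\langle\psi_Q,R\rangle^2\le\|R\|^2/H$. If the signs are independent and uniform, Hoeffding's inequality gives

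$$\Pr\big\{|\langle b_\xi,R\rangle|>t\|R\|/\sqrt H\big\}\le2e^{-t^2/2}.$$

Take $t^2$ to be a large multiple of $H\ell^{-4}$ and apply a union bound over the net. We obtain signs $\xi$ such that

$$|\langle b_\xi,R\rangle|\le C\ell^{-2}\|R\|+C/n\qquad\text{for all }R\in\mathcal R.\tag{6.10}$$

Fix these signs, and set $b_n=b_\xi$ and $f_n=f_\xi$. Combining (6.6)–(6.10) with $\int b_n=0$ yields

$$\Big|\int b_n(x)\sum_ky_k\,q_\theta(A_k|x)\,dx\Big|\le Ca/\ell\qquad\text{for all }\theta\in\Theta_n^*.\tag{6.11}$$

*Step 5: passage to the mean.* On $A_k\cap[0,1]$ we have $|y(u)-y_k|\le\Delta$. For a grid response this holds on all of $A_k$. In that case, comparing $q_\theta$ with $p_0$ shows that $\Gamma(q_\theta)$ differs from the integral in (6.11) by at most $2\Delta h(q_\theta,p_0)\le Ca/\ell^2$. Since $|\Gamma|\le1$, (6.4) completes the proof for a grid response.

For a continuous response, we must also control the mass outside $[0,1]$. It is at most $h(x)^2$, the squared distance from $p_0$ at $x$. Let $\bar\mu=a^{-1/2}$. If $\theta\in\Theta_n^*$ and $\max_j|\mu_j|\le\bar\mu$, then $\sigma\le1$, and this mass changes $\Gamma$ by at most

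$$C(\bar\mu+\ell)a^2\ell^2+n^{-2}=o(a/\ell).$$

In general $|\Gamma(q_\theta)|\le\max_j|\mu_j|$. By (6.4), parameters outside $\Theta_n^*$ with $\max_j|\mu_j|\le\bar\mu$ contribute at most $\bar\mu e^{-na^2}$ to the posterior mean of $|\Gamma|$.

It remains to treat large locations. All responses lie in $[0,1]$. With the other parameters fixed, the likelihood is therefore nonincreasing in $\mu_j$ on $[1,\infty)$ and nondecreasing on $(-\infty,0]$. Compare the two tails with $[1,2]$ and $[-1,0]$, whose prior masses are bounded below. It follows that the conditional posterior mean of $|\mu_j|1\{|\mu_j|>\bar\mu\}$ is at most a constant times its prior mean, which is at most $\exp(-n^c)$. Summing over $j$ and using (6.4) bounds the remaining contribution by $C\bar m\exp(-n^c)$. □

## 7. Conclusions and Future Work.

A nearly optimal total variation rate does not protect the features for which a conditional distribution is often estimated. Common-scale normal mixtures can pass the density rate on to the conditional mean. A prior with independent levels avoids this and, when a continuous covariate is present, attains the exact minimax order at every resolution of a bounded scalar response.

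Theorem 3.3 does not cover component-specific scales or locations that are linear in the covariates. Norets and Pelenis (2022b) use both in their empirical work, and it is open whether they restore the regression rate. We also make no claim about efficient simulation from our posterior, the coverage of its credible sets, or optimality for all groupings of a vector response.

## Appendix.

**Lemma 8.1.** *Let $f\in\mathcal F(\beta,L)$ and $\gamma=\min\{\beta_0,1\}$. The neutral rule satisfies $\chi_l^2\le C2^{-\gamma l}$. If at least one covariate is continuous, then for every $l$ and $0<\delta\le1$ there is an atom $g^*$ of $\pi_l$ with*

$$\chi_l^2(g^*)\le C\delta^2\min\{1,2^{-l}\delta^{-1/\beta_0}\}^{2\gamma},\qquad \log\frac1{\pi_l(g^*)}\le C\{l+D(2^l,\delta)\}.$$

*Otherwise the same holds with $D$ multiplied by $\log(e/\delta)$.*

*Proof.* Write $f=wv$ as in Definition 2.1, and let $\bar f_I$ be the average of $f(\cdot|x)$ over $I$. Since $w$ is a nonnegative polynomial of bounded degree, $f\le C\bar f_I$ on $I$. For the neutral rule, the sum defining $\chi_l^2$ is therefore at most

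$$\sum_I\int_I\frac{(f-\bar f_I)^2}{\bar f_I}\le C\sum_I\int_I|f-\bar f_I|\le C2^{-\gamma l}.$$

To construct $g^*$, take the true $s$ and $s'$, and set

$$r=\lceil\max_i\beta_i\rceil,\qquad T=T_0+\lceil\log_2(1/\delta)\rceil,\qquad k_i=\lceil T/\beta_i\rceil .$$

The constants $T_0$ and $B$ are chosen below. Note that $j/\beta_i\le k_{ij}\le j/\beta_i+2$.

*Projections.* On each piece of stage $j$, let $Q_j$ be the $L_2(w\,du\,dx)$ projection of $v$ onto the polynomials of degree at most $r$ in each variable. This projection is a composition of $d+1$ commuting univariate projections.

Each of them is bounded in the sup norm, uniformly over intervals. For the weighted one, rescale the interval to $[0,1]$ and normalize $w$ to integrate to one. The pairs consisting of a polynomial density $w$ of degree at most $2L$ and a polynomial $\varphi$ of degree at most $r$ with $\|\varphi\|_\infty=1$ form a compact set, on which $\int w\varphi^2>0$. Hence $\|\varphi\|_\infty\le C\|\varphi\|_{L_2(w)}$ for all such polynomials, and the bound follows.

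Each univariate projection reproduces polynomials. By Taylor's theorem, it changes $v$ by at most $C$ times the $\beta_i$th power of the side length. Telescoping over coordinates shows that the covariate projections together change $v$ by at most $C2^{-j}$. If $k_{0j}\le l$, it also gives $\|Q_j-v\|_\infty\le C2^{-j}$.

It follows that $\|Q_j-Q_{j-1}\|_\infty\le C2^{-j}$ on every piece of stage $j\ge1$. If $k_{0,j-1}\le l$, both functions are within $C2^{-j}$ of $v$. Otherwise both stages use the same response projection, and only the covariate projections differ.

*Rounding.* Define $P_j$ recursively by rounding the coefficients of $2^j(Q_j-\sum_{i<j}2^{-i}P_i)$ to integers. Then

$$\Big\|Q_j-\sum_{i\le j}2^{-i}P_i\Big\|_\infty\le(r+1)^{d+1}2^{-j}.$$

The polynomials being rounded are thus uniformly bounded. So the coefficients of all $P_j$ are bounded by an integer constant $B$, which we take to be at least $2L$. We have $\|P-Q_T\|_\infty\le C2^{-T}$.

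*Error of the rule.* For a child $J$ of $I\in\mathcal T_l$, put $\varrho_J=\int_JwP\big/\int_Jwv$. If $k_0\le l$, then $\|P-v\|_\infty\le C2^{-T}$. If $k_0>l$, the response projection preserves $w$-weighted integrals over $J$. In both cases $|\varrho_J-1|\le C2^{-T}$.

Choose $T_0$ so that this bound is at most $1/2$. The maximum in (5.1) is then attained by its first entry, and

$$\frac{g^*(J|I,x)}{g_l^\circ(J|I,x)}=\frac{\varrho_J}{\sum_{J'}g_l^\circ(J'|I,x)\varrho_{J'}}.$$

Hence $\chi_l^2(g^*)\le C\sup|\varrho_J-\varrho_{J'}|^2$, with the supremum over $x$ and pairs of siblings. This is at most $C\delta^2$, which suffices when $k_0>l$, since then $2^{-l}\delta^{-1/\beta_0}\ge c$.

Now let $k_0\le l$. Each $\varrho_J$ is a weighted average of $P/v$ over $J$, so it is enough to bound the oscillation of $P/v$ on $I$. Let $I'\in\mathcal T_{k_0}$ contain $I$. Then $|I|/|I'|\le2^{k_0-l}$ and $|I'|^{\beta_0}\le2^{-T}$.

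For fixed $x$, write $v$ on $I'$ as its Taylor polynomial of degree $\lceil\beta_0\rceil-1$ plus a remainder. The remainder is at most $C2^{-T}$, and its oscillation on $I$ is at most $C2^{-T}(|I|/|I'|)^\gamma$. The Taylor polynomial differs from $P$ by a polynomial bounded by $C2^{-T}$ on $I'$. By Markov's inequality for polynomials, that difference has oscillation at most $C2^{-T}|I|/|I'|$ on $I$. Finally, $1/v$ is bounded and has oscillation at most $C2^{-\gamma l}$ on $I$.

So $(P-v)/v$ has oscillation at most $C2^{-T}2^{-\gamma(l-k_0)}$ on $I$, which gives the stated bound on $\chi_l^2(g^*)$.

*Prior mass.* Stage $j$ has at most $CD(2^l,2^{-j})$ pieces, and $|\lambda|\le CT$. Thus

$$|\lambda|+\log M_\lambda\le C\sum_{j=0}^TD(2^l,2^{-j}).$$

With a continuous covariate the terms grow geometrically, and the sum is at most $CD(2^l,\delta)$. Otherwise it is at most $CTD(2^l,\delta)$. Now apply (5.2). □

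**Lemma 8.2.** *In the setting of Section 6.2, if $C_1$ and then $C_2$ are large enough, (6.4) holds with $p_\xi$-probability tending to one, uniformly in $\xi$.*

*Proof.* We use two published facts.

- (Ghosal and van der Vaart (2007), Lemma 2.) Let $F$ be a probability measure on $[0,1]$, $\sigma\le1$ and $0<\eta<1/2$. There is a probability measure $F'$ on $[0,1]$ with at most $C\sigma^{-1}\log(1/\eta)$ atoms such that $\|\phi_\sigma*F-\phi_\sigma*F'\|_\infty\le C\eta/\sigma$.
- (Le Cam and Birgé; see Ghosal and van der Vaart (2017), Appendix D.) Suppose a family of laws is covered by $\mathcal N$ Hellinger balls of radius $\eta/4$. From $n$ independent observations, one can test a given law against the members at distance more than $\eta$ from it, with both error probabilities at most $\mathcal Ne^{-cn\eta^2}$.

*Approximating $f_0$.* Let $\sigma_0=\Delta/\sqrt H$, and let $\tilde f$ be the entire function that equals $f_0$ on $[0,1]$. For a standard normal $Z$, put $F(t)=E\tilde f(t+\mathrm i\sigma_0Z)$. This function is real, and $|F(t)|\le C(1+|t|)^{2s}$. The mean value property of entire functions gives $\phi_{\sigma_0}*F=\tilde f$ on $\mathbb R$.

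For $t\in[\sigma_0\ell,1-\sigma_0\ell]$,

$$\Big|\frac{w(t+\mathrm i\sigma_0Z)}{w(t)}-1\Big|\le\Big(1+\frac{|Z|}\ell\Big)^{2s}-1,\qquad\Big|\sin\frac{\pi(t+\mathrm i\sigma_0Z)}\Delta\Big|\le e^{|Z|}.$$

Hence $F=w\{1+o(1)\}>0$ uniformly on that interval. Let $F_1$ be the restriction of $F$ to it, and let $S=[2\sigma_0\ell,1-2\sigma_0\ell]$.

On $S$ we have $|\phi_{\sigma_0}*F_1-f_0|\le Ce^{-\ell^2/4}$ and $f_0\ge n^{-C}$. By the choice of $s$, both $f_0$ and $\phi_{\sigma_0}*F_1$ have mass $O(n^{-3})$ outside $S$. Therefore $\int F_1=1+O(n^{-3})$.

Normalize $F_1$ and apply the first fact, adding atoms of weight zero if necessary. We obtain $m_0=\lceil C\ell/\sigma_0\rceil$ weights $\alpha_j^*$ and locations $\mu_j^*\in[0,1]$ such that

$$\sum_j\alpha_j^*\phi_{\sigma_0}(u-\mu_j^*)\ge(1-n^{-2})f_0(u)\qquad\text{on }S.$$

*Prior mass.* For a large constant $C_3$, consider the parameters with $m=m_0$ and

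$$\alpha_j\ge(1-n^{-2})\alpha_j^*,\quad|\mu_j-\mu_j^*|\le n^{-C_3},\quad\nu_j\in[0,1]^d,\quad1<\frac{\sigma_0^2}{\sigma^2}<1+n^{-C_3},\quad1<\frac{n^2}{\sigma_i^2}<\frac32.$$

They all satisfy $q_\theta(u|x)\ge(1-Cn^{-2})f_0(u)$ on $S\times[0,1]^d$.

The constraint on $\alpha$ defines a simplex of volume $n^{-2(m_0-1)}/(m_0-1)!$, and the Dirichlet density is at least $c(a_0/m_0)^{m_0}$. By Section 5.2, the whole set has prior mass at least $\exp(-m_0\ell^C)$. This exceeds $e^{-na^2}$, by (6.3) and $m_0\le C\ell\sqrt H/\Delta$.

*The denominator.* With probability tending to one, all latent $U_t$ lie in $S$. Also,

$$E\prod_t\frac{f_\xi(U_t|X_t)}{f_0(U_t)}\le(1+Ca^2)^n.$$

By Markov's inequality, with probability tending to one,

$$\bar R_{\rm lat}:=\int\prod_t\frac{q_\theta(U_t|X_t)}{f_\xi(U_t|X_t)}\,\Pi_{\rm mix}(d\theta)\ge e^{-Cna^2}.$$

Let $\bar R$ be the same integral for the observed data. Integrating over the observed cells gives $\bar R\ge E(\bar R_{\rm lat}\mid\text{data})$. Hence $\bar R\ge e^{-Cna^2}/2$ with probability tending to one.

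*The numerator.* Given $m$, the Beta marginals of the weights satisfy $\Pi_{\rm mix}(\alpha_j<t)\le Ct^{a_0/m}$ for $t\le1/2$. Together with Section 5.2 and $\bar m\le n$, this gives, for large $C_1$,

$$\Pi_{\rm mix}(\Theta_n^c)+\int m1\{m>\bar m\}\,d\Pi_{\rm mix}\le e^{-cna^2\ell}.$$

On $\Theta_n$, the locations and the logarithms of the weights and scales lie in a cube of side $n^C$ and dimension $O(\bar m)$. The map from these coordinates to $q_\theta(\cdot|x)\in L_1$ is $n^C$-Lipschitz, uniformly in $x$. So $\Theta_n$ has a Hellinger $1/n$-net of log cardinality at most $C\bar m\ell\le Cna^2\ell^2$.

For large $C_2$, the second fact and $h(p_\xi,p_0)\le Ca$ provide a test of $p_\xi$ against $\Theta_n\setminus\Theta_n^*$ with both errors at most $e^{-na^2\ell^2}$. On the acceptance region of this test, the posterior numerators for $1\{\theta\notin\Theta_n^*\}$ and $m1\{m>\bar m\}$ have expectation at most $2e^{-cna^2\ell}$. Markov's inequality and the lower bound on $\bar R$ give (6.4). □

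**Proof of Proposition 3.2.** Let $\epsilon=\epsilon_n(K)$ and put

$$m_0=\max\Big\{1,\Big\lfloor\tfrac12\min(K,\epsilon^{-1/\beta_0})\Big\rfloor\Big\},\qquad m_i=\big\lfloor\min(N_i,\epsilon^{-1/\beta_i})\big\rfloor .$$

Then $2m_0\le K$, and $M=\prod_{i=0}^dm_i\asymp n\epsilon^2$.

On the $i$th covariate axis, take $m_i$ consecutive intervals starting at zero. Their common length is $\lfloor N_i/m_i\rfloor/N_i$, or $1/m_i$ if the coordinate is continuous. On each, place a rescaled copy of a fixed smooth bump that equals one on the closed middle half. That half carries at least a third of the probability of the interval.

On the response axis, take $2m_0$ intervals in the same way and group them in adjacent pairs. On each pair, place a bump on the left interval and its negative on the right.

Products of these functions give $M$ functions $\psi_j(u,x)$ with disjoint supports, each integrating to zero in $u$. Every side length is at least $\epsilon^{1/\beta_i}/4$. For a small constant $c_1$, all densities $1+c_1\epsilon\sum_j\xi_j\psi_j$ with $\xi\in\{\pm1\}^M$ therefore belong to $\mathcal F(\beta,2)$.

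Two sign vectors that differ in one place give sample distributions with Kullback–Leibler divergence at most $Cc_1^2n\epsilon^2/M$. This is at most $1/2$ for small $c_1$.

Use the partition formed by the $2m_0$ response intervals, with the last one extended to $1$. The distance $d_K$ is at least the corresponding $L_1$ distance averaged over $x$. The contribution of the left intervals to this distance is at least a sum of $M$ terms, one for each $\psi_j$. In the $j$th term, the two values of $\xi_j$ are separated by at least $cc_1\epsilon/M$. Assouad's lemma (Tsybakov (2009), Section 2.7) gives the bound $c\epsilon$. □
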